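\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\card}[1]{\left|#1\right|}
\newcommand{\bigoh}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\Agree}{\textnormal{\textsc{Agree}}}
\newcommand{\IsLight}{\textnormal{\textsc{IsLight}}}
\newcommand{\Lab}{\textnormal{\textsc{Label}}}
\newcommand{\Unseen}{\textnormal{\textsc{Unseen}}}
\newcommand{\Bottom}{\textnormal{\textsc{Bottom}}}
\newcommand{\tp}{\mathit{top}}

\title{A Short Proof for Online Correlation Clustering\\ of Dynamic Complete Signed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
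Correlation clustering asks for a partition of a complete signed graph with few positive edges between clusters and few negative edges inside them. The main theorem of \cite{Sha22} gives time and memory bounds for maintaining the exact output of the agreement algorithm of \cite{CLM21} under sign flips and vertex additions and deletions.

We establish all of these bounds with a simpler update and a proof consisting of two short lemmas. After a flip, we retest the edges at its two endpoints and compute the clusters afresh. The old clustering is never consulted, so its storage is free to serve as the workspace for both steps. The bounds also improve: a flip takes time linear in the size of the positive graph and constant working memory.

\noindent\textbf{Keywords:} Correlation Clustering, Dynamic Graphs, In-place Algorithms
\end{abstract}

\section{Introduction}

In correlation clustering, introduced by Bansal, Blum, and Chawla \cite{BBC04}, every pair of objects is declared similar or dissimilar, and one seeks a partition that contradicts as few declarations as possible. The problem is NP-hard. Cohen-Addad et al.\ \cite{CLM21} approximate it by comparing the neighborhoods of adjacent vertices, discarding edges accordingly, and returning the connected components. Their method was adapted to vertex arrivals in \cite{CLMP22}. Randomized algorithms with polylogarithmic amortized update time are now known for random vertex deletions \cite{CLMP24} and for arbitrary ones \cite{BDF26}. These keep a constant-factor approximation, but need not reproduce the offline output.

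Shakiba \cite{Sha22} studied how to maintain that output exactly. Theorem~1 of that paper asserts constant time and memory for adding or deleting a vertex without positive edges. For flipping a pair $\set{u,v}$ at step $t$, it asserts
\begin{equation}\label{eq:old}
\bigoh{\card{V_t}+\card{E^+_t}+d^2+\card{\mathcal{C}_{t-1}}}\ \text{time and}\ \bigoh{d^2}\ \text{working memory},
\end{equation}
where $d=\deg_{G^+_t}(u)+\deg_{G^+_t}(v)$, read as $1$ if it vanishes, and $\mathcal{C}_{t-1}$ is the previous clustering. The argument determines how agreement can change for each direction of the flip, each position of a neighbor, and each ordering of degrees. It then repairs the old clusters by copying, merging, and splitting them.

\subsection{Our Contribution}

We show that both the case analysis and the repair can be dropped.

\begin{thm}\label{thm:result}
For every $\varepsilon>0$, the deterministic Algorithm~\ref{alg:online} holds, after each step $t$, exactly the clustering that the offline Algorithm~\ref{alg:offline} returns on $G_t$. Its worst-case costs are as follows.
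\begin{itemize}
\item Adding or deleting a vertex without positive edges takes $\bigoh{1}$ time and $\bigoh{1}$ working memory.
\item A sign flip takes $\bigoh{\card{V_t}+\card{E^+_t}}$ time and $\bigoh{1}$ working memory. In particular, it satisfies \eqref{eq:old}.
\end{itemize}
The initial clustering takes $\bigoh{\card{V_0}+\card{E^+_0}+D_0}$ time and $\bigoh{\card{V_0}}$ memory besides the graph, where
\[
D_0=\sum_{\set{x,y}\in E^+_0}\left(\deg_{G^+_0}(x)+\deg_{G^+_0}(y)\right).
\]
\end{thm}

This contains every guarantee in \cite[Theorem~1]{Sha22}, under the same accounting of memory. That theorem is phrased for a particular flip routine, which we replace. Some change is unavoidable, since the printed routine can return a wrong clustering (Proposition~\ref{prop:example}). Our proof uses no outside result and rests on two points.
\begin{itemize}
\item The time bound in \eqref{eq:old} already pays for a constant number of passes over the positive graph. That is enough to retest every edge at $u$ and $v$ and to recompute all components.
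\item The remaining obstacle is memory, since marks and a search stack ordinarily occupy $\Theta(\card{V_t})$ words. But an update that does not repair the old clustering may overwrite it, and both the marks and the stack fit in the cluster labels.
\end{itemize}

The closest earlier work is Shakiba's sequel \cite{Sha23}, which also retests edges at $u$ and $v$ and computes components anew. It supports varying $\varepsilon$ through sorted arrays of total size $\Theta(\card{E^+})$, takes its locality statement from \cite{Sha22}, and does not address the memory bound in \eqref{eq:old}. Our individual tools are known. That an update affects only the similarities of edges at its endpoints is standard in dynamic structural clustering; see \cite{WQZ17} and \cite[Section~2.1]{ZGR24}. Finding common neighbors by marking is the method of Chiba and Nishizeki \cite{CN85}. Threading a work list through temporarily unused fields appears in Knuth's topological sort \cite[Section~2.2.3]{Knu97}. Our contribution is to combine them into a short proof of the whole theorem, including its memory bound.

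\section{Preliminaries}

A complete signed graph $G$ is determined by its positive graph $G^+=(V,E^+)$. We write $N(x)$ for the set of neighbors of $x$ in $G^+$, and $\deg(x)=\card{N(x)}$. Fix $\varepsilon>0$. The following notions come from \cite{CLM21}, and we use them in the form given in \cite{Sha22}.

\begin{defn}[$\varepsilon$-agreement]\label{def:agree}
A positive edge $\set{x,y}$ is \emph{agreeing} if
\[
\card{N(x)\,\Delta\,N(y)}<\varepsilon\max\set{\deg(x),\deg(y)}.
\]
\end{defn}

\begin{defn}[$\varepsilon$-lightness]\label{def:light}
A vertex $x$ is \emph{light} if it lies on fewer than $\varepsilon\deg(x)$ agreeing edges, and \emph{heavy} otherwise.
\end{defn}

Algorithm~\ref{alg:offline} defines the clustering to be maintained. An isolated vertex of $G^+$ is a singleton cluster, whichever convention is adopted for its lightness.

\begin{algorithm}[ht]
\caption{\textsc{CorrelationClustering}$(G,\varepsilon)$ \cite{CLM21,Sha22}}
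\label{alg:offline}
\begin{algorithmic}[1]
\State Form the graph $\widetilde{G^+}$ on $V$ from the agreeing edges that have at least one heavy endpoint
\State \Return the connected components of $\widetilde{G^+}$
\end{algorithmic}
\end{algorithm}

\section{Proposed Method}

\paragraph{The Online Setting.}
We start from a graph $G_0$. At step $t$, one operation turns $G_{t-1}$ into $G_t$, whose positive graph is $G^+_t=(V_t,E^+_t)$. The operation flips the sign of a pair, adds a vertex without positive edges, or deletes such a vertex. We denote by $\mathcal{C}_t$ the output of Algorithm~\ref{alg:offline} on $G_t$.

\paragraph{Notation in Algorithms.}
The vertices form a doubly linked list, and each has a linked list of its positive edges. The two entries for an edge $e$ refer to a single record. As in \cite{Sha22}, the graph carries a bit $e.\Agree$ for each positive edge and a bit $x.\IsLight$ for each vertex. We call $e.\Agree$ \emph{correct} if it is true exactly when $e$ is agreeing. The clustering occupies one word per vertex: all members $x$ of a cluster have the same $x.\Lab$, which points to one of them. The symbols $\Unseen$ and $\Bottom$ are two distinct label values that are not vertices.

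Vertices are passed by pointer. Arithmetic, comparing a ratio with $\varepsilon$, and allocating or freeing a record take constant time. Following \cite[Theorems~3, 5 and~6]{Sha22}, \emph{working memory} means the words used in addition to the stored graph and the stored clustering.

\paragraph{High-level Description of the Algorithm.}
Algorithm~\ref{alg:online} uses two procedures. \textsc{Retest}$(X)$ recomputes the agreement bits of the edges that meet $X$, and \textsc{Relabel} computes the clustering from the agreement bits. Initialization and both directions of a flip are handled by these same two calls.

\begin{algorithm}[ht]
\caption{\textsc{OnlineCorrelationClustering}$(G_0,\varepsilon)$}
\label{alg:online}
\begin{algorithmic}[1]
\State \textbf{Initialization:} \textsc{Retest}$(V_0)$; \textsc{Relabel}
\State \textsc{FlipSign}$(\set{u,v})$: toggle $\set{u,v}$ in $E^+$; \textsc{Retest}$(\set{u,v})$; \textsc{Relabel}
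\State \textsc{AddVertex}$(v)$: link in a record for $v$ with no edges and $v.\Lab=v$
\State \textsc{DeleteVertex}$(v)$: unlink and free the record of $v$
\end{algorithmic}
\end{algorithm}

\paragraph{Analysis.}
Each procedure is described by one lemma below. The lemmas and Theorem~\ref{thm:result} are proved in the Appendix.

\subsection{Edge Sign Flip}

Flipping $\set{u,v}$ changes only the neighborhoods of $u$ and $v$, so only edges at these vertices need a new test. Algorithm~\ref{alg:retest} tests all edges at a vertex together, using the labels as marks.

\begin{algorithm}[ht]
\caption{\textsc{Retest}$(X)$}
\label{alg:retest}
\begin{algorithmic}[1]
\State $z.\Lab\gets\Unseen$ for all $z\in V$ \Comment{reset}
\ForAll{$x\in X$}
  \State $z.\Lab\gets x$ for all $z\in N(x)$ \Comment{mark}
  \ForAll{$y\in N(x)$}
    \State $c\gets$ the number of $z\in N(y)$ with $z.\Lab=x$ \Comment{count}
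    \State $\set{x,y}.\Agree\gets\bigl(\deg(x)+\deg(y)-2c<\varepsilon\max\set{\deg(x),\deg(y)}\bigr)$
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:retest}
\textsc{Retest}$(X)$ makes $e.\Agree$ correct for every positive edge $e$ that meets $X$, and leaves the other agreement bits unchanged. It takes $\bigoh{1}$ working memory and $\bigoh{\card{V}+W(X)}$ time, where
\[
W(X)=\sum_{x\in X}\ \sum_{y\in N(x)}\deg(y).
\]
\end{lem}

\subsection{Maintaining Clusters in Edge Sign Flip}

Algorithm~\ref{alg:relabel} is the usual search for components with a stack. While a vertex is on the stack, its label points to the vertex below it. It receives its cluster label when it is popped.

\begin{algorithm}[ht]
\caption{\textsc{Relabel}}
\label{alg:relabel}
\begin{algorithmic}[1]
\ForAll{$x\in V$}
  \State $a\gets$ the number of $y\in N(x)$ with $\set{x,y}.\Agree$
  \State $x.\IsLight\gets\bigl(a<\varepsilon\deg(x)\bigr)$;\quad $x.\Lab\gets\Unseen$
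\EndFor
\ForAll{$r\in V$}
  \If{$r.\Lab=\Unseen$}
    \State $r.\Lab\gets\Bottom$;\quad $\tp\gets r$ \Comment{start a search}
    \While{$\tp\neq\Bottom$}
      \State $x\gets\tp$;\quad $\tp\gets x.\Lab$;\quad $x.\Lab\gets r$ \Comment{pop}
      \ForAll{$y\in N(x)$ with $y.\Lab=\Unseen$}
        \If{$\set{x,y}.\Agree$ \textbf{and not} ($x.\IsLight$ \textbf{and} $y.\IsLight$)} \Comment{edge test}
          \State $y.\Lab\gets\tp$;\quad $\tp\gets y$ \Comment{push}
        \EndIf
      \EndFor
    \EndWhile
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:relabel}
If all agreement bits are correct, then after \textsc{Relabel} the labels represent the output of Algorithm~\ref{alg:offline}. The procedure takes $\bigoh{1}$ working memory and $\bigoh{\card{V}+\card{E^+}}$ time.
\end{lem}

The routine in \cite[Section~3.2]{Sha22} instead copies to its output every old cluster disjoint from $S=\set{u,v}\cup N_{G^+_{t-1}}(u)\cup N_{G^+_{t-1}}(v)$, relying on Lemma~4 of that paper. However, a vertex of $S$ that becomes heavy can absorb a light neighbor outside $S$. The next statement shows that this happens. It explains why we change the routine and is not used in the proof of Theorem~\ref{thm:result}.

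\begin{prop}\label{prop:example}
For $\varepsilon=5/6$, there are a graph on nine vertices and a flip such that some cluster of $\mathcal{C}_{t-1}$ is disjoint from $S$ but does not belong to $\mathcal{C}_t$.
\end{prop}

\subsection{Adding and Removing Vertices}

A vertex without positive edges is a singleton cluster and belongs to no neighborhood, so only its own record has to be created or removed. As in \cite{Sha22}, a vertex with positive edges is handled by flipping those edges after its addition or before its deletion.

\section{Conclusion and Future Research Directions}

The guarantees of \cite[Theorem~1]{Sha22} follow from keeping one agreement bit per positive edge and recomputing the clustering in its own storage. The resulting bounds have no term quadratic in the degrees. The proof is also insensitive to the threshold for lightness: the $(1-\varepsilon)$-fraction rule of \cite{CLMP24} changes a single comparison in Algorithm~\ref{alg:relabel}. Our update reads the whole positive graph at every flip. It would be interesting to find an equally simple exact update whose cost depends only on the part of the graph near the flipped pair and the clusters that change.

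\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:retest}]
Consider the iteration for $x$, just after the marking step. Every neighbor of $x$ has label $x$, and since the reset this value has been written nowhere else. Hence $c=\card{N(x)\cap N(y)}$, and so $\deg(x)+\deg(y)-2c=\card{N(x)\,\Delta\,N(y)}$. The bit of each edge at $x$ is therefore set according to Definition~\ref{def:agree}, and no other bit is written in this iteration.

The reset takes $\bigoh{\card{V}}$ time. The iteration for $x$ scans the list of $x$ twice and the list of each neighbor once, counting the degrees along the way. Each neighbor has degree at least one, so this costs $\mathcal{O}\bigl(1+\sum_{y\in N(x)}\deg(y)\bigr)$. Summing over $X$ gives the time bound. The only variables are a constant number of pointers and counters.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:relabel}]
The first loop sets the lightness bits according to Definition~\ref{def:light}. Thus the edge test accepts exactly the edges of $\widetilde{G^+}$.

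Suppose a search starts at $r$ while the whole component $K$ of $r$ in $\widetilde{G^+}$ is labeled $\Unseen$. The chain $\tp,\ \tp.\Lab,\ \ldots$, followed until $\Bottom$, initially consists of $r$. A push puts an unseen vertex at its front. A pop removes its first vertex and labels that vertex $r$. Neither alters the rest of the chain, so the chain is a stack. The search never writes $\Unseen$, so each vertex enters the stack at most once, and the search ends with every vertex that entered labeled $r$. The set of these vertices lies in $K$, because pushes follow edges of $\widetilde{G^+}$. It is closed under adjacency in $\widetilde{G^+}$, because popping $x$ pushes all its unseen neighbors in that graph. It therefore equals $K$, and no label outside $K$ changes.

All labels are $\Unseen$ after the first loop. By induction, the second loop thus starts exactly one search in each component and labels that component with one of its members. Each adjacency list is scanned once in the first loop and once when its vertex is popped, which gives the time bound. Again the only variables are a constant number of pointers and counters.
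\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:result}]
We show by induction that after step $t$ all agreement bits are correct and the labels represent $\mathcal{C}_t$.

\emph{Initialization.} Lemma~\ref{lem:retest} with $X=V_0$, followed by Lemma~\ref{lem:relabel}, gives the claim for $t=0$. Each positive edge $\set{x,y}$ contributes $\deg(x)+\deg(y)$ to $W(V_0)$, so $W(V_0)=D_0$ and the time is as stated. Besides the graph, we use $\card{V_0}$ labels and $\bigoh{1}$ further words.\footnote{The initial clustering can be computed within these bounds even without a bit in each edge record. Keep the marks in a second word per vertex. Whenever \textsc{Relabel} scans the list of $x$, run the iteration of \textsc{Retest} for $x$ and use each result as it is produced. This happens twice per vertex.}

\emph{Flipping $\set{u,v}$.} Finding and toggling the edge in the two adjacency lists takes $\bigoh{\card{V_t}}$ time and $\bigoh{1}$ working memory. A positive edge that avoids $u$ and $v$ keeps both of its endpoints' neighborhoods, so its bit remains correct. Lemma~\ref{lem:retest} makes all other bits correct, and Lemma~\ref{lem:relabel} then yields $\mathcal{C}_t$. Since
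\[
W(\set{u,v})\le 2\sum_{y\in V_t}\deg(y)=4\card{E^+_t},
\]
the two lemmas give $\bigoh{\card{V_t}+\card{E^+_t}}$ time and $\bigoh{1}$ working memory.

\emph{Adding or deleting $v$.} No positive edge and no other vertex's neighborhood changes. Hence all agreement bits remain correct, and $\widetilde{G^+}$ only gains or loses the component $\set{v}$. No other vertex has label $v$, so linking or unlinking the one record updates the clustering, in constant time and memory.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Let $G^+_{t-1}$ consist of a clique $T$ on four vertices, two nonadjacent vertices $u$ and $w$ joined to all of $T$, two leaves $v,u'$ attached to $u$, and a leaf $w'$ attached to $w$. The ratio $\card{N(x)\,\Delta\,N(y)}/\max\set{\deg(x),\deg(y)}$ equals $2/5$ inside $T$, $4/5$ between $T$ and $w$, and $5/6$ between $T$ and $u$. It exceeds $1$ on the edges to leaves. So each vertex of $T\cup\set{w}$ has four agreeing edges out of five, and the other vertices have none. All vertices are light, and $\set{w}\in\mathcal{C}_{t-1}$.

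Now flip $\set{u,v}$ to negative. Here $S=T\cup\set{u,u',v}$ does not contain $w$. The ratio between $T$ and $u$ drops to $4/5$, so all five edges at each vertex of $T$ are agreeing and these vertices are heavy. The edges from $T$ to $w$ now belong to $\widetilde{G^+_t}$, and hence $\set{w}\notin\mathcal{C}_t$.
\end{proof}

\end{document}
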